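# Low-Rank Kernel Representations with an Indefinite Residual: A Sharper Bound for SVM Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the kernel matrix by a low-rank matrix makes SVM training cheaper but changes the optimal value. Fine and Scheinberg bounded the change by $c^2l\epsilon/2$. Here $c$ is the penalty, $l$ is the number of support vectors of the perturbed problem, and $\epsilon$ bounds the trace of the residual, which is assumed positive semidefinite. We show that appending $2r$ columns to the low-rank factor, without using the labels, reduces the bound to

$$O\Big(\frac{c^2l\epsilon}{r}\sqrt{\alpha\,(1+\ln(1/\alpha))}\Big),$$

where $\alpha$ is the share of $\epsilon$ carried by the $l$ largest diagonal entries of the residual. With probability at least $0.99$ this holds for all labelings and penalties at once.

For $n$ points with residual diagonal at most $\epsilon/n$, one may take $\alpha=l/n$. In this setting we prove two worst-case lower bounds, for $l\ge4$ and $r\le n/8$. If $r\ge n/l$, no label-free approximation with a semidefinite residual improves on the order $c^2l\epsilon/r$. If $r\ge(n/l)(1+\ln(n/l))$, our bound is optimal up to a constant among approximations that must serve all labelings, penalties and subsets of the data.

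**Keywords:** Support Vector Machine, Low-Rank Approximation, Cholesky Factorization, Random Projection, Lower Bound

## 1. Introduction

An interior point method (IPM) for SVM training needs only $O(nk^2)$ operations per iteration when the $n\times n$ kernel matrix has rank $k$. Fine and Scheinberg (2001) combined this fact with incomplete Cholesky factorization and estimated the resulting loss. Their Theorem 1 states that a positive semidefinite residual of trace at most $\epsilon$ changes the optimal value by at most

$$c^2l\epsilon/2. \tag{1}$$

Their factorization is *label-free*, so one factor can be reused across classes, penalties, cross-validation folds and working sets. We ask how small the error of a label-free factor of a given rank can be.

Two lines of work bear on this question. The first approximates the kernel matrix from below. It includes the Nyström method (Williams and Seeger, 2001), ridge leverage sampling (Musco and Musco, 2017) and randomly pivoted Cholesky (Chen et al., 2025; Epperly, 2026). The effect on an SVM is controlled by the spectral norm of the residual. This is visible in the proof of (1), and Cortes et al. (2010) give such bounds for the classifier. Appending $r$ leading eigenvectors of the residual therefore divides (1) by $r$.

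The second line projects the features at random (Balcan et al., 2006; Zhang et al., 2013; Paul et al., 2014). Pilanci and Wainwright (2015) showed that such projections benefit from a small number of support vectors, under a restricted eigenvalue condition.

Our improvement rests on three observations:

1. The optimal value depends on the residual only through nearly sparse vectors, and eigenvalue truncation is not the best approximation on such vectors.
2. The main error of a random projection on these vectors is the product of a radius and a Gaussian width. Eigenvalue truncation reduces the radius and sparsity reduces the width, so the two gains multiply.
3. The resulting residual is indefinite, and in the worst case the gain cannot be had with a semidefinite one.

For comparison, let the diagonal of the residual be at most $\rho$. Put $\epsilon=n\rho$ and $L=1+\ln(n/l)$, and let $r\ge L$. With $O(r)$ appended columns the bounds have the following orders, in units of $c^2\rho$.

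| Appended columns | Bound | At $l=n^{3/4}$, $r=n^{1/2}$ |
|---|---|---|
| None, bound (1) | $ln$ | $n^{7/4}$ |
| Eigenvectors | $ln/r$ | $n^{5/4}$ |
| Random projection | $l^2\sqrt{L/r}$ | $n^{5/4}\sqrt L$ |
| Both (Theorem 1 below) | $l\sqrt{lnL}/r$ | $n^{9/8}\sqrt L$ |

The last bound is smaller than all the others when $l\ll n$ and $r\gg n/l$. It needs no restricted eigenvalue condition. We also prove that it is optimal for $nL/l\le r\le n/8$ and $l\ge4$, when one factor must serve all labelings, penalties and subsets.

Treating a leading subspace exactly and the remainder at random is a known device. It appears in near-isometric embeddings (Błasiok and Tsourakakis, 2016), Gaussian process sampling (Wilson et al., 2020) and trace estimation (Meyer et al., 2021). Our contribution is the resulting SVM bound, its separation from all semidefinite residuals, and the matching lower bound.

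Methods that adapt to a single labeling can converge faster. Examples are coresets (Clarkson, 2010) and recent methods that learn a low-rank model from products with the full matrix (Karmarkar et al., 2026; Ouyang, 2026; Loginov et al., 2026). Their guarantees concern the one problem being solved, and our lower bounds do not apply to them.

Section 2 reduces the error to a quadratic form on nearly sparse vectors. Section 3 gives the approximation, the main bound, and a refinement for a single problem with many support vectors. Section 4 contains the lower bounds, and Section 5 lists what remains open.

### 1.1 Notation

The kernel matrix $K$ is the Gram matrix of feature vectors $\phi_1,\dots,\phi_n$. We are given $\tilde K=VV^T$ of rank $k$ such that

$$\Delta=K-\tilde K\succeq0,\qquad 0<\operatorname{tr}\Delta\le\epsilon .$$

The eigenvalues of $\Delta$ are $\lambda_1\ge\lambda_2\ge\cdots$, continued by zeros. For $1\le l\le n$, let $\epsilon_l$ be the sum of the $l$ largest diagonal entries of $\Delta$, and set

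$$\alpha_l=\epsilon_l/\epsilon,\qquad L_l=1+\ln(1/\alpha_l).$$

The function $\alpha(1+\ln(1/\alpha))$ increases on $(0,1]$, so $\alpha_lL_l\le1$.

The vector of ones is $e$, the number of nonzero entries of $z$ is $\|z\|_0$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

## 2. The Perturbed Problem

A *task* consists of labels $a\in\{-1,1\}^n$ and penalties $c_i\ge0$, with $c=\max_ic_i>0$. The ordinary SVM has $c_i=c$ for all $i$, and setting $c_i=0$ removes point $i$. Let $A=\operatorname{diag}(a)$. For $M\succeq0$ define

$$f_M(x)=\tfrac12x^TAMAx-e^Tx,\qquad v(M)=\min\{f_M(x):a^Tx=0,\ 0\le x_i\le c_i\}.$$

We call a task *$l$-sparse* if the problem with matrix $\tilde K$ has an optimal solution with at most $l$ positive components. This is the parameter $l$ of (1).

Let $\hat K\succeq\tilde K$ be a second approximation. For an $l$-sparse task we have $v(\tilde K)\ge-cl$. Since $v$ is monotone in the semidefinite order,

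$$v(K)\ge-cl,\qquad v(\hat K)\ge-cl. \tag{2}$$

These inequalities also hold if the problems with $K$ and $\hat K$ each have a solution with at most $l$ support vectors.

Let $x$ be optimal for $M\in\{K,\hat K\}$. The points $\theta x$ with $0\le\theta\le1$ are feasible, and differentiating at $\theta=1$ gives $x^TAMAx\le e^Tx$. Thus $v(M)\le-e^Tx/2$, and (2) yields $e^Tx\le2cl$.

It follows that $Ax/(2c)$ lies in the polytope $\{z:\|z\|_\infty\le1,\ \|z\|_1\le l\}$. Each vertex of this polytope has $l$ entries equal to $\pm1$ and the others zero. Let $\Omega_l$ be the convex hull of the unit vectors with at most $l$ nonzero entries, and write

$$\|E\|_{(l)}=\max_{z\in\Omega_l}|z^TEz|.$$

Then $Ax\in2c\sqrt l\,\Omega_l$. So $f_K$ and $f_{\hat K}$ differ by at most $2c^2l\|\hat K-K\|_{(l)}$ at every optimal solution of either problem. Consequently, if $\hat x$ is optimal for $\hat K$,

$$|v(K)-v(\hat K)|\le2c^2l\,\|\hat K-K\|_{(l)},\qquad f_K(\hat x)-v(K)\le4c^2l\,\|\hat K-K\|_{(l)}. \tag{3}$$

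## 3. Approximating the Residual

We extend the factor $V$ as follows.

**Procedure 1.** Given $V$ and an integer $r\ge1$:

1. Write $\Delta=UU^T+R$, where $UU^T$ consists of the $r$ leading terms of the eigenvalue decomposition of $\Delta$.
2. Draw independent vectors $g^1,\dots,g^r$ from $N(0,R)$ and set $Z=r^{-1/2}[g^1\ \cdots\ g^r]$.
3. Return the factor $[V\ U\ Z]$ of $\hat K=VV^T+UU^T+ZZ^T$.

The matrix $\hat K\succeq\tilde K$ has rank at most $k+2r$, so the low-rank IPM applies to it unchanged. We have $\hat K-K=ZZ^T-R$, where

$$R\succeq0,\qquad R_{ii}\le\Delta_{ii},\qquad\|R\|\le\lambda_{r+1}\le\epsilon/r. \tag{4}$$

### 3.1 Bound on the error for all tasks

We use the matrix deviation inequality (Liaw et al., 2017). Let $T\subset\mathbf R^n$ be bounded and symmetric. Put $\operatorname{rad}(T)=\sup_{t\in T}\|t\|$ and $w(T)=\mathbb E\sup_{t\in T}\xi^Tt$, where $\xi$ is a standard Gaussian vector. If $G$ is a standard Gaussian $n\times r$ matrix and $u\ge0$, then with probability at least $1-2\exp(-u^2)$,

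$$\sup_{t\in T}\big|\,\|G^Tt\|-\sqrt r\,\|t\|\,\big|\le C\,(w(T)+u\operatorname{rad}(T)). \tag{5}$$

We may write $Z=r^{-1/2}R^{1/2}G$, and we apply (5) to the increasing sets $T_l=R^{1/2}\Omega_l$.

*The radius.* The norm of an $l\times l$ principal submatrix of $R$ is bounded by $\|R\|$ and by the trace of the submatrix. Hence

$$\operatorname{rad}(T_l)^2\le\min\{\lambda_{r+1},\epsilon_l\}. \tag{6}$$

*The width.* Let $g\sim N(0,R)$. By Jensen's inequality, $w(T_l)^2$ is at most the expected sum of the $l$ largest numbers $g_i^2$. Order the points by decreasing $\Delta_{ii}$, so that $R_{ii}\le\epsilon_l/l$ for $i>l$. For every $\theta\ge0$, that sum is at most

$$\sum_{i\le l}g_i^2+l\theta+\sum_{i>l}(g_i^2-\theta)_+ .$$

Use the inequality $y_+\le\beta\exp(y/\beta-1)$ with $\beta=4R_{ii}$, ignoring terms with $R_{ii}=0$. Since $\mathbb E\exp(g_i^2/(4R_{ii}))=\sqrt2$, we obtain for $i>l$

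$$\mathbb E(g_i^2-\theta)_+\le3R_{ii}\exp\big(-l\theta/(4\epsilon_l)\big).$$

The choice $\theta=4(\epsilon_l/l)\ln(1/\alpha_l)$ gives

$$w(T_l)^2\le\epsilon_l+4\epsilon_l\ln(1/\alpha_l)+3\epsilon\alpha_l=4\epsilon_lL_l. \tag{7}$$

*All values of $l$ together.* Group the values of $l$ according to the integer $j=\lfloor L_l\rfloor\ge1$. For each nonempty group, apply (5) to its largest member $l'$, with $u^2=j+5\le6L_{l'}$. The total failure probability is at most $2\sum_{j\ge1}\exp(-j-5)<0.01$.

Every $l$ in the group satisfies $\Omega_l\subset\Omega_{l'}$, $\epsilon_{l'}\le3\epsilon_l$ and $L_{l'}\le L_l$. Put $b_l=\epsilon_lL_l/r$. Outside the failure event, (5)–(7) show that

$$\big|\,\|Z^Tz\|-\|R^{1/2}z\|\,\big|\le C\sqrt{b_l}\qquad\text{for all }l\text{ and all }z\in\Omega_l .$$

Now use $|y^2-y_0^2|\le2y_0|y-y_0|+|y-y_0|^2$ with $y=\|Z^Tz\|$ and $y_0=\|R^{1/2}z\|$. By (6),

$$\|\hat K-K\|_{(l)}\le C\Big(\sqrt{b_l\min\{\lambda_{r+1},\epsilon_l\}}+b_l\Big).$$

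Both terms in parentheses are at most $(\epsilon/r)\sqrt{\alpha_lL_l}$, because $\lambda_{r+1}\le\epsilon/r$, $b_l=(\epsilon/r)\alpha_lL_l$ and $\alpha_lL_l\le1$. Together with (3), this proves our main result.

**Theorem 1** *Let $K-\tilde K$ be positive semidefinite with trace at most $\epsilon$. Let $\hat K$, of rank at most $k+2r$, be produced by Procedure 1. With probability at least $0.99$, simultaneously for every $l$ and every $l$-sparse task,*

$$|v(K)-v(\hat K)|\le Cc^2l\left(\sqrt{\frac{\epsilon_lL_l}{r}\min\{\lambda_{r+1},\epsilon_l\}}+\frac{\epsilon_lL_l}{r}\right), \tag{8}$$

*and in particular*

$$|v(K)-v(\hat K)|\le C\,\frac{c^2l\epsilon}{r}\sqrt{\alpha_l\,(1+\ln(1/\alpha_l))}. \tag{9}$$

*The same bounds hold for $f_K(\hat x)-v(K)$, where $\hat x$ is any optimal solution for $\hat K$. They also hold if $l$-sparsity is replaced by (2).*

The theorem controls the weight vector as well. If $x^*$ is optimal for $K$, first-order optimality gives

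$$\Big\|\sum_ia_i(\hat x_i-x_i^*)\phi_i\Big\|^2\le2\,(f_K(\hat x)-v(K)).$$

Suppose that $\Delta_{ii}\le\epsilon/n$ for all $i$. By monotonicity we may then replace $\epsilon_l$ by $l\epsilon/n$, $\alpha_l$ by $l/n$, and $L_l$ by $L=1+\ln(n/l)$. The guarantee $c^2l\epsilon/r_0$ of $r_0$ eigenvectors is now reached with $O(1+r_0\sqrt{lL/n})$ columns. When these columns dominate the rank, the cost of an IPM iteration falls from $O(nr_0^2)$ to $O(n+lLr_0^2)$.

### 3.2 Computing the factor

The full eigenvalue decomposition can be avoided. Let $\lambda>0$ and $d=2+\operatorname{tr}(\Delta(\Delta+\lambda I)^{-1})$, so that $d\le2+\epsilon/\lambda$. With probability at least $0.99$, the algorithm of Musco and Musco (2017) finds a Nyström approximation $\Delta_1$ from $m=O(d\ln d)$ columns such that

$$0\preceq\Delta_1\preceq\Delta\preceq\Delta_1+\lambda I .$$

It reads $O(nm)$ entries and uses $O(nm^2)$ further operations.

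Run Procedure 1 on $\Delta_1$, using the singular value decomposition of its factor. The inequalities (4) remain valid, and the bound on $\|\hat K-K\|_{(l)}$ increases by at most $\lambda$. For a prescribed $l$, take $\lambda=(\epsilon/r)\sqrt{\alpha_lL_l}$. Then (9) holds for this and all larger $l$ with probability at least $0.98$.

The cost is $O(nm)$ kernel evaluations and $O(nm(m+k+r))$ operations, paid once for all tasks. Thus we read as many kernel entries as this Nyström method needs for the same guarantee, and pass a narrower factor to the optimizer.

### 3.3 A single task with many support vectors

With noisy labels, $l$ may be proportional to $n$, and (9) then gains nothing over eigenvectors. For a task fixed in advance there is still a gain if few points lie near the margin.

Let $x^*$ be optimal for $K$, let $y$ be the multiplier of the equality constraint, and put $\mu=AKAx^*-e-ay$. Thus $\mu_i$ is the functional margin of point $i$ minus one. Assume that $\Delta_{ii}\le\epsilon/n$ and that

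$$\#\{i:|\mu_i|\le h\}\le l_0+\gamma nh\qquad\text{for all }h\ge0. \tag{10}$$

Here $l_0$ accounts for the points on the margin, and $\gamma$ bounds the density of points near it.

The optimality conditions give $\nabla f_K(x^*)^T(x-x^*)=\sum_i|\mu_i|\,|x_i-x_i^*|$ for every feasible $x$. Put $\zeta=A(\hat K-K)Ax^*$. By convexity of $f_{\hat K}$,

$$f_{\hat K}(x^*)-c\sum_i(|\zeta_i|-|\mu_i|)_+\le v(\hat K)\le f_{\hat K}(x^*)=v(K)+\tfrac12\zeta^Tx^*. \tag{11}$$

Let $S^2=(Ax^*)^TR(Ax^*)$. Then $\zeta^Tx^*$ is distributed as $S^2(\chi_r^2/r-1)$, so $\mathbb E|\zeta^Tx^*|\le S^2\sqrt{2/r}$.

Up to sign, $\zeta_i$ is the average of $r$ independent centered copies of $g_i\,g^TAx^*$, where $g\sim N(0,R)$. Each copy has fourth moment at most $C(\epsilon/n)^2S^4$. Hence $\mathbb E\zeta_i^4\le C\nu^4$, where $\nu=S\sqrt{\epsilon/(nr)}$. We may assume $\nu>0$, since otherwise $\zeta=0$.

Since $(|\zeta_i|-|\mu_i|)_+\le\min\{|\zeta_i|,\zeta_i^4/|\mu_i|^3\}$, its expectation is at most $C\nu\min\{1,(\nu/|\mu_i|)^3\}$. Summing over dyadic ranges of $|\mu_i|$ and using (10),

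$$\sum_i\mathbb E(|\zeta_i|-|\mu_i|)_+\le C\nu\sum_{j\ge0}8^{-j}(l_0+\gamma n2^j\nu)\le C\nu(l_0+\gamma n\nu).$$

For an $l$-sparse task, Section 2 gives $\|x^*\|^2\le c\,e^Tx^*\le2c^2l$, so $S^2\le2c^2l\epsilon/r$. Substitution in (11) proves the following.

**Theorem 2** *Suppose that $\Delta\succeq0$ and $\Delta_{ii}\le\epsilon/n$ for all $i$. For each fixed $l$-sparse task satisfying (10), Procedure 1 gives*

$$\mathbb E\,|v(K)-v(\hat K)|\le C\,\frac{c^2l\epsilon}{r}\left(\frac1{\sqrt r}+\frac{l_0}{\sqrt{ln}}+\frac{\gamma c\epsilon}{r}\right).$$

## 4. Limits of Label-Free Approximation

Throughout this section,

$$4\le l\le n,\qquad1\le r\le n/8,\qquad L=1+\ln(n/l).$$

We normalize the residual by $\Delta_{ii}\le1$ and take $\epsilon=n$. Other scales follow by multiplying the matrices by $\rho$ and dividing the penalties by $\rho$. All our examples have $\tilde K=0$. Until stated otherwise, we use

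$$N=4r,\qquad m=\big\lfloor\min\{n/(8r),\,l/4\}\big\rfloor\ge1. \tag{12}$$

### 4.1 Semidefinite residuals

Take as features $m$ copies of each standard basis vector of $\mathbf R^N$. Give the remaining points, at least $n/2$ in number, the zero feature. Write $K=\Phi\Phi^T$, where the rows of $\Phi$ are the features.

Set $s=\min\{r,\lfloor l/(2m)\rfloor\}$, so that $l/16\le ms\le l/2$. For a set $J$ of $s$ clusters, label the points of these clusters $-1$ and all other points $+1$. Use a common penalty $c\le2/m$.

If a feasible $x$ puts total weight $t_j\le cm$ on cluster $j\in J$, then $f_K(x)\ge\sum_{j\in J}(t_j^2/2-2t_j)$. The right side is smallest at $t_j=cm$. Equality is attained by the point $x^*$ that equals $c$ on the negative points and on $ms$ points with zero feature, and vanishes elsewhere. So $x^*$ is optimal for $K$. It is also optimal for $\tilde K=0$, and the task is therefore $l$-sparse.

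Since $\Phi$ has full column rank, any $0\preceq\hat K\preceq K$ of rank at most $r$ equals $\Phi P\Phi^T$ with $0\preceq P\preceq I$ and $\operatorname{tr}P\le r$. If $z$ is the indicator vector of $J$, then

$$v(K)-v(\hat K)\ge f_K(x^*)-f_{\hat K}(x^*)=\tfrac12c^2m^2(s-z^TPz).$$

For uniformly random $J$ we have $\mathbb Ezz^T\preceq(s/N)I+(s/N)^2ee^T$. Hence $\mathbb Ez^TPz\le sr/N+s^2/N\le s/2$, and some $J$ gives an error of at least $c^2m^2s/4$. As $m\ge\min\{l,n/r\}/16$, we have proved the following.

**Theorem 3** *There is a kernel matrix $K$ with diagonal at most $1$ that has the following property. For every $0\preceq\hat K\preceq K$ of rank at most $r$ and every $0<c\le1/\min\{l,n/r\}$, some labeling of all $n$ points, with common penalty $c$, is $l$-sparse for $\tilde K=0$ and satisfies*

$$v(K)-v(\hat K)\ge2^{-10}c^2l\min\{l,n/r\}.$$

This covers incomplete Cholesky factorization with any label-free pivots, all label-free Nyström methods, and the truncated eigenvalue decomposition. For $r\ge n/l$, bound (9) is smaller by a factor of order $\sqrt{lL/n}$.

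### 4.2 Sparse vectors and low-rank matrices

To treat arbitrary residuals, we show that a low-rank matrix must differ from the identity on some sparse sign vector. The estimate resembles the local discrepancy bound for graphs of Erdős and Spencer (1974). Without its logarithm, it is related to the usual lower bound on restricted isometry constants (Foucart and Rauhut, 2013, Ch. 6).

For a symmetric $N\times N$ matrix $E$ and $2\le s\le N$, define

$$D_s(E)=\max\{|z^TEz|:z\in\{0,\pm1\}^N,\ \|z\|_0\le s\},$$

$$B_s(E)=\max\{y^TEz:y,z\in[-1,1]^N,\ \|y\|_0\le s,\ \|z\|_0\le s\}.$$

If $y,z\in[-1,1]^N$ are supported on a common set of size $s$, then

$$y^TEz\le2D_s(E). \tag{13}$$

Indeed, the maximum is attained when $y$ and $z$ are sign vectors on that set. In that case $y^TEz$ is the difference of the values of the quadratic form at $(y+z)/2$ and $(y-z)/2$. Splitting general $y$ and $z$ into three pieces with at most $\lfloor s/2\rfloor$ nonzero entries each gives $B_s(E)\le18D_s(E)$.

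Now let $E=I-\hat H$, where $\hat H$ is symmetric of rank at most $N/4$. Set

$$p=s/N,\qquad q=\max\{1,\min\{s,\lfloor\log_4(1/p)\rfloor\}\},\qquad h=\sqrt{pq}/8 .$$

We have $q\le s$ and $4^{-q}\ge p/4$. If $q\ge2$, we also have $2qp\le1$. We will show that $B_s(E)\ge\kappa sh$.

Let $J$ be the set of rows of $E$ with squared norm below $1/2$. By the Eckart–Young theorem, their squared norms sum to at least $|J|-N/4$. So $|J|\le N/2$. Call the other rows *long*. At least one of the following two cases occurs.

*Case 1: at least $N/4$ long rows have an entry of modulus greater than $h$.* Choose $\lceil s/4\rceil$ such rows and one such entry in each. Let $z$ have independent random signs on the columns of these entries and zeros elsewhere. Conditional Jensen's inequality gives $\mathbb E|(Ez)_i|\ge h$ for each chosen row $i$. Taking $y$ to be the signs of $Ez$ on these rows shows that $B_s(E)\ge sh/4$.

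*Case 2: at least $N/4$ long rows have all entries bounded by $h$ in modulus.* Let the $z_j$ be independent, equal to $1$ or $-1$ with probability $p/2$ each, and zero otherwise. Fix one such row $i$ and put $X=(Ez)_i$.

For $1\le t\le q$ we have $\mathbb Ez_j^{2t}=p\ge(2t-1)!!\,p^t$, and the odd moments vanish. Expanding $X^{2q}$ and comparing term by term with Gaussian variables of variance $p$ gives

$$\mathbb EX^{2q}\ge(2q-1)!!\,(p/2)^q\ge(pq/6)^q. \tag{14}$$

We claim that $\pi=\Pr(|X|\ge h)$ exceeds $4^{-q-1}$. We use a stopping argument of the type due to Hoffmann-Jørgensen (1974). Scan the summands $E_{ij}z_j$ in order, and make a stop whenever the sum since the previous stop reaches modulus $h$.

Given the past at any stop, another stop occurs with probability at most $2\pi$. This follows from independence and Lévy's maximal inequality, applied to $X$ with the remaining summands listed first. So the probability of at least $j$ stops is at most $(2\pi)^j$. Each summand has modulus at most $h$, so with exactly $j$ stops we have $|X|\le(2j+1)h\le2^{j+1}h$. If $\pi\le4^{-q-1}$, it follows that

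$$\mathbb EX^{2q}\le(2h)^{2q}\sum_{j\ge0}(2\pi4^q)^j\le2(2h)^{2q}\le(pq/8)^q .$$

This contradicts (14) and proves the claim.

Next, $\mathbb E2^{\|z\|_0}=(1+p)^N\le4^s$. Hence

$$\Pr(\|z\|_0>7s)\le2^{-5s}\le\tfrac12\,4^{-q-1}.$$

Each of our rows therefore satisfies $|(Ez)_i|\ge h$ together with $\|z\|_0\le7s$ with probability at least $4^{-q}/8\ge p/32$. So some $z$ with $\|z\|_0\le7s$ has $|(Ez)_i|\ge h$ in at least $s/128$ rows. Choose $y$ on $\lceil s/128\rceil$ of these rows and split $z$ into seven pieces. This gives $B_s(E)\ge sh/896$.

Since $q\ge\kappa\min\{s,1+\ln(N/s)\}$, the two cases prove the following.

**Lemma 4** *If $\hat H$ is a symmetric $N\times N$ matrix of rank at most $N/4$ and $2\le s\le N$, then*

$$D_s(I-\hat H)\ge\kappa\,\frac{s^2}{\sqrt N}\min\left\{1,\sqrt{\frac{1+\ln(N/s)}{s}}\right\}.$$

### 4.3 Arbitrary residuals

Define the best worst-case error with $r$ additional columns by

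$$\mathcal E(n,l,r)=\sup_{K,\tilde K}\ \inf_{\hat K}\ \sup_{l\text{-sparse tasks}}\frac{|v(K)-v(\hat K)|}{c^2}.$$

Here $K\succeq\tilde K\succeq0$, and the diagonal of $K-\tilde K$ is at most $1$. The matrix $\hat K$ is any positive semidefinite matrix of rank at most $\operatorname{rank}\tilde K+r$, however it is computed. We compare $\mathcal E$ with

$$\Psi=l^2\min\left\{1,\ \sqrt{\frac Lr},\ \frac1r\sqrt{\frac{nL}{l}}\right\}.$$

*Upper bound.* Note that $1\le L\le n/l$. If $r\le L$, then $\Psi=l^2$. In this case $\hat K=\tilde K$ suffices: evaluating $f_K$ at a solution for $\tilde K$ with at most $l$ support vectors bounds the error by $c^2l^2/2$. If $r>L$, apply (8) with $\lfloor r/2\rfloor$ in place of $r$. In both cases $\mathcal E\le C\Psi$.

*From tasks to quadratic forms.* Let $H$ be the Gram matrix of vectors $\psi_1,\dots,\psi_N$ of norm at most $1$, and suppose that $2mN\le n$. Take as features $m$ copies of $\psi_j$ and $m$ copies of $-\psi_j$ for each $j$, and fill up with zeros. Let $F$ be the $n\times N$ matrix whose $j$th column is $1$ on the copies of $\psi_j$, is $-1$ on the copies of $-\psi_j$, and is zero elsewhere. Then $F^TKF=4m^2H$. If $\hat K$ has rank at most $r$, so does $\hat H=F^T\hat KF/(4m^2)$.

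Given a nonzero $z\in\{0,\pm1\}^N$ with $2m\|z\|_0\le l$, choose labels and penalties such that $a_ic_i=c\,(Fz)_i$. At most $l$ penalties are positive, so the task is $l$-sparse. The point $x_i=c_i$ is feasible because $e^TF=0$.

For $M\in\{K,\hat K\}$, the gradient of $f_M$ at this point is nonpositive as soon as $cl\max_iM_{ii}\le1$. For such $c$ the point is optimal in both problems, and

$$v(K)-v(\hat K)=2c^2m^2\,z^T(H-\hat H)z .$$

Therefore, whenever $2\le s\le N$ and $2ms\le l$,

$$\mathcal E\ge2m^2\inf_{\hat H}D_s(H-\hat H), \tag{15}$$

where the infimum is over symmetric matrices of rank at most $r$.

*The general lower bound.* Take $H=I$, with $N$ and $m$ as in (12), and let $s=\min\{N,\lfloor l/(2m)\rfloor\}$. Then

$$2\le s\le\max\{4,\,8lr/n\},\qquad l/2\le2ms\le l .$$

If $s\le4$, the minimum in Lemma 4 is at least $1/2$. Otherwise $N/s\ge\max\{1,n/(2l)\}$, so $1+\ln(N/s)\ge L/2$ and

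$$\frac{1+\ln(N/s)}{s}\ge\frac{nL}{16lr}.$$

In both cases, Lemma 4 and (15) give

$$\mathcal E\ge\kappa\,l^2\min\left\{\frac1{\sqrt r},\ \frac1r\sqrt{\frac{nL}{l}}\right\}. \tag{16}$$

This is always at least $\kappa\Psi/\sqrt L$, and it is at least $\kappa\Psi$ when $r\ge nL/l$.

*Small ranks.* Finally, let $r\le(n/l)^{0.9}$. We recover the factor $\sqrt L$ by adapting the counting argument of Larsen and Nelson (2017); see also Alon and Klartag (2017). We may assume that $n/l$ exceeds a large absolute constant, since otherwise (16) suffices. Replace (12) by

$$N=\lceil n/l\rceil,\qquad m=\lfloor l/4\rfloor,$$

so that $2mN\le n$ and (15) applies with $s=2$. Put

$$d=\lceil N^{0.05}\rceil,\qquad t=\lceil3r/\ln d\rceil\le r,\qquad N_1=td\le2N^{0.95},\qquad N_2=N-N_1\ge N/2 .$$

A *pattern* is a vector in $\{0,1\}^{N_1}$ with exactly one nonzero entry in each of $t$ consecutive blocks of length $d$. There are $d^t\ge12^r$ patterns. Let the vectors $\psi_j$ be the $N_1$ standard basis vectors together with $N_2$ independent uniformly random patterns, each divided by $\sqrt t$.

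Suppose that a matrix of rank at most $r$ approximates every entry of $H$ within $1/(8\sqrt t)$. Its off-diagonal block shows that every chosen pattern is within $1/8$, in the maximum norm, of one subspace $W$ of dimension at most $r$.

Take an Auerbach basis of $W$ for the maximum norm, that is, a basis whose vectors and coefficient functionals all have norm one. Round its entries to multiples of $1/(9r)$. The approximating vectors have coefficients at most $9/8$ in modulus. So every chosen pattern is within $1/4$ of the span $W'$ of the rounded basis. There are at most $(19r)^{N_1r}$ possible spaces $W'$.

In a fixed $W'$, approximants of distinct patterns have norm at most $5/4$ and mutual distances at least $1/2$. A comparison of volumes shows that there are at most $6^r$ of them. The probability that some $W'$ approximates all the chosen patterns is thus at most

$$(19r)^{N_1r}(6/12)^{rN_2}=\big((19r)^{N_1}2^{-N_2}\big)^r<1 .$$

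Hence, for some $H$, every matrix of rank at most $r$ has an entry error exceeding $1/(8\sqrt t)$. We have $t\le1+Cr/L$. By (13) and (15) with $s=2$,

$$\mathcal E\ge\kappa\,l^2\min\{1,\sqrt{L/r}\}\ge\kappa\Psi .$$

We have proved the following.

**Theorem 5** *Let $4\le l\le n$ and $1\le r\le n/8$. Then*

$$\kappa\Psi/\sqrt L\le\mathcal E(n,l,r)\le C\Psi .$$

*If $r\ge nL/l$ or $r\le(n/l)^{0.9}$, then also $\mathcal E(n,l,r)\ge\kappa\Psi$. In particular, for $r\ge nL/l$, bound (9) with $\alpha_l=l/n$ is optimal up to an absolute constant. The lower bounds use tasks with penalties in $\{0,c\}$ and $c$ sufficiently small.*

## 5. Concluding Remarks

A semidefinite residual makes the perturbed optimal value a one-sided bound on the true one. Theorems 1 and 3 show what this property costs. When the residual is spread over many more points than there are support vectors, giving it up reduces the worst-case error by a polynomial factor at the same rank. Theorem 5 shows that, in its two sharp ranges, no label-free construction has a smaller order of worst-case error over all tasks.

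Several questions remain open. For $(n/l)^{0.9}<r<nL/l$, our upper and lower bounds may differ by a factor of up to $\sqrt L$. Theorems 1 and 3 apply to ordinary SVMs on the whole data set, but the lower bound of Theorem 5 uses subsets and small penalties, and we do not know whether it holds without them. Finally, we have not optimized the constants or tested Procedure 1 numerically.
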